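# LexiSkip: Optimal, Budget-Dependent Sample Complexity for Lexicographic Offline Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. state a sample complexity of $\tilde O(K\mathcal C d_\theta LT^4/\epsilon^2)$ for lexicographic offline safe reinforcement learning (RL) with neural networks. They assume concentrability and realizability of the Q-functions of all policies. Under these two assumptions, with data logged as trajectories, we prove that $\tilde O(\mathcal C d_\theta LT^2(\kappa+\epsilon)/\epsilon^2)$ transitions suffice to meet a safety budget $\kappa$ within $\epsilon$. The reward obeys the same bound with the optimal return in place of $\kappa+\epsilon$. The rate is therefore at most $T^3/\epsilon^2$, and the safety term falls to $T^2/\epsilon$ for hard constraints. A matching lower bound holds in all of these parameters, including network size and depth. Against a fixed actor class, the number $K$ of objectives enters only logarithmically. We need no Bellman completeness, density-ratio class, Slater condition or knowledge of the behavior policy.

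## I. Introduction

A controller learned from logs often has to satisfy several safety requirements in order of priority before it pursues reward. Yang et al. [1] formalize this problem in their LexiSafe framework. For networks with $d_\theta$ parameters and depth $L$, effective horizon $T$, concentrability $\mathcal C$ and signals in $[0,1]$, their Theorem 3 states the sample complexity $\tilde O(\mathcal Cd_\theta LT^4/\epsilon^2)$. Their multi-cost corollary multiplies the safety term by $K$.

The appeal of this setting is that the critics only have to represent value functions. Other analyses of offline safe RL add Bellman completeness or a class of density ratios. Without these additions, even estimating the cost of one policy is difficult. The best bound we know of needs linear features, a known behavior policy and $\tilde O(\mathcal C^5T^7d^3/\epsilon^2)$ trajectories [10]. We therefore ask: *how many logged transitions does a safety hierarchy require when only value functions are realizable?*

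**Contributions.** We answer this question up to logarithmic factors with an estimator called LexiSkip.

1. We show that all-policy realizability gives a nonlinear critic class an exact closure property on the states where actions matter. This lets us evaluate a whole actor class without knowing those states or the behavior policy (Lemmas 1–6).
2. We replace $T^4/\epsilon^2$ by $T^2(\kappa+\epsilon)/\epsilon^2$ and prove that this is optimal (Theorems 3 and 4).
3. We reduce the factor $K$ to an additive $\log K$ for a fixed actor class (Corollary 1). We also treat single-policy coverage when the deployed policy may defer to the logging controller (Theorem 5).

**Table I.** Bounds for signals in $[0,1]$, omitting logarithms. Here $d$ is the relevant dimension and $J^*\le T$ is the optimal safe return.

| Method | Setting | Complexity |
|---|---|---|
| LexiSafe [1], as stated | neural | $K\mathcal CdT^4/\epsilon^2$ |
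| DPDL [5] | tabular, Slater margin $\varphi$, single-policy coverage | $\mathcal C^*dT^4/(\varphi\epsilon)^2$ |
| Tkachuk et al. [10] | linear, known behavior, evaluation only | $\mathcal C^5d^3T^7/\epsilon^2$ trajectories |
| **LexiSkip** | neural | $\mathcal CdT^2\max\{\kappa+\epsilon,J^*\}/\epsilon^2$ |

## II. Related Work

**Offline safe and lexicographic RL.** Le et al. [2] assume Bellman completeness. Hong et al. [3] assume that density ratios are realizable. Ko et al. [4] need only one ratio and obtain an oracle-efficient $\epsilon^{-2}$ rate under Slater's condition. In tabular problems, Chen et al. [5] prove a $T^4$ upper bound and a $T^3$ lower bound. Lexicographic RL was studied online by Skalse et al. [6] and offline in [1]. We adopt the problem of [1], but use neither its algorithm nor its proofs.

**Realizability without completeness.** Realizability and concentrability do not suffice for independent transitions from a general distribution [7]. For linear features, Weisz et al. [8] observed that skipping states with small action gaps restores a linear MDP. Tkachuk et al. [9], [10] applied this idea to offline trajectories; see [11], [12] for later feature-based results. Our skipping construction comes from this line of work. The exact nonlinear version and the rule for choosing the skipped set are new here.

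**Variance-sensitive analysis.** Xi and Xie [13] show that independent transitions force $T^4/\epsilon^2$ under completeness, while generative access allows $T^3/\epsilon^2$. Their upper bound uses a quantity like our $k$ in (4) and a total-variance argument related to Lemma 5. Small-cost bounds under completeness appear in [14]. Our test combines weighted Bellman residuals [15], betting products [16] and the bounded transform of $\rho$-estimation [17].

## III. Preliminaries and Problem Formulation

**Offline safe RL.** The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, initial law $d_0$ and discount $\gamma\in(0,1)$. No bound will depend on $|\mathcal S|$. Put $T=1/(1-\gamma)$.

There are $K$ signals: costs $\nu_1,\dots,\nu_{K-1}$ with values in $[0,c_m]$ and a reward $\nu_K$ with values in $[0,r_m]$. Write $u_j\in\{c_m,r_m\}$ for the bound on $\nu_j$. Let $Q_j^\pi$ and $J_j^\pi$ be the discounted Q-function and return, and $d^\pi$ the normalized occupancy. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

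The occupancies of all policies, including history-dependent ones, form a polytope, and each is attained by a stationary randomized policy [21, Ch. 3].

The dataset consists of $n\ge16$ independent trajectories of length $H=\lceil T\ln n\rceil$, with their signals, from an unknown stationary policy $\pi_\beta$. The sample size is $N=nH$.

**Episodes.** Draw an independent length $\zeta\ge1$ with $\Pr(\zeta>t)=\gamma^t$. The first $\zeta$ steps of a trajectory form an *episode*, with payoffs $G_j=\nu_j(s_{\zeta-1},a_{\zeta-1})/u_j\in[0,1]$. Then
$$q_j^\pi(x):=\frac{Q_j^\pi(x)}{Tu_j}=\mathbb E^\pi[G_j\mid (s_0,a_0)=x],\qquad \bar J_j^\pi:=\frac{J_j^\pi}{Tu_j}=\mathbb E^\pi G_j .$$
An episode visits a pair $x$ on average $Td^\pi(x)$ times.

**Critics and actors.** Let $\mathcal F$ be the critic class. Let $d_{\mathcal F}\ge1$ bound the pseudo-dimension of
$$\{(x,x')\mapsto \lambda f(x)+\lambda'f'(x'):\ f,f'\in\mathcal F,\ \lambda,\lambda'\in\mathbb R\}.$$
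ReLU networks with $W$ parameters and depth $L$ have pseudo-dimension $O(WL\log W)$ [18]. Hence $d_{\mathcal F}=O(d_\theta L\log d_\theta)$ for ReLU critics. On $t$ points, a $[0,1]$-valued class of pseudo-dimension $d$ has a sup-norm $\eta$-cover of size at most $(et/\eta)^d$ [19, Thm. 12.2].

Let $\Pi$ be a class of stationary actors. Choose $d_\Pi$ so that, on any $t$ states, their action probabilities have an $\eta$-cover of size $(2t|\mathcal A|/\eta)^{d_\Pi}$ for all $\eta\in(0,1)$.

Greedy and softmax policies of $\mathcal F$ both have $d_\Pi=O(d_{\mathcal F})$. With a fixed tie-breaking order, greedy policies depend only on the signs of the differences $f(s,a)-f(s,a')$. Softmax probabilities are 1-Lipschitz in the sigmoid of each difference.

**Lexicographic order.** A *mixture* draws one of finitely many actors at the start and follows it.

**Definition 1** (after [1]). Given a nonempty set $\Pi_0$ of mixtures and budgets $\kappa_j\ge0$, let $\Pi_j=\{\pi\in\Pi_{j-1}:J_j^\pi\le\kappa_j\}$ for $j<K$. If $\Pi_{K-1}\ne\emptyset$, the optimal safe return is $J^*=\sup_{\pi\in\Pi_{K-1}}J_K^\pi$.

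Write $\bar\kappa_j=\kappa_j/(Tc_m)$ and $\bar J^*=J^*/(Tr_m)$. The formulation in [1] also has a KL trust region, which its theorems do not certify. Any prescribed restriction of this kind can be built into $\Pi_0$.

## IV. Proposed Method

**Skipped episodes.** For $U\subseteq\mathcal S$, let $\pi_U$ follow $\pi$ on $U$ and $\pi_\beta$ elsewhere. Define
$$\mathcal U=\big\{\{s:f(s,\cdot)\text{ is not constant}\}:f\in\mathcal F\big\}.$$
The tests below use sets $U$ that are intersections of two members of $\mathcal U$.

Let $x_0=\bot$ be a symbol for the moment before an episode starts. Let $x_i=(\tilde s_i,\tilde a_i)$, $1\le i\le\ell$, be the successive pairs of the episode whose state lies in $U$.

Let $\mathcal G$ consist of the $[0,1]$-valued functions $\lambda f+\lambda'f'$ with $f,f'\in\mathcal F$, each extended to $\bot$ by an arbitrary value in $[0,1]$. For a signal $j$, an actor $\pi$ and a candidate $f\in\mathcal G$, the targets are
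$$Y_i=f(\tilde s_{i+1},\pi)\quad(i<\ell),\qquad Y_\ell=G_j.$$

**Confidence sets.** Let $\mathcal W$ consist of the functions
$$w=\frac{\delta}{4\,(|\sigma|+|\delta|+1/(nT))},\qquad \delta=g_1-g_2+g_3-g_5,\qquad \sigma=g_1-g_2+g_4-g_5^2-2g_5\delta, \tag{1}$$
with $g_1,\dots,g_5\in\mathcal G$. Note that $|w|\le1/4$. For an episode, put
$$M=\prod_{i=0}^{\ell}\big(1+w(x_i)(Y_i-f(x_i))\big),\qquad \psi=\frac{\sqrt M-1}{\sqrt M+1}.$$
Draw one episode from each logged trajectory. Let $\hat\psi$ be the average of $\psi$, counting episodes with $\zeta>H$ as zero. With a large absolute constant $c_0$, set
$$\alpha=\frac{c_0}{n}\Big((d_{\mathcal F}+d_\Pi)\ln(nH|\mathcal A|)+\ln\frac K\varrho\Big),$$
$$I_j(\pi,U)=\{f(\bot):\ f\in\mathcal G,\ \hat\psi\le\alpha\text{ for all }w\in\mathcal W\}.$$
We measure distances and diameters in $[0,1]$ by $|\sqrt z-\sqrt{z'}|$. Call $U\in\mathcal U$ *consistent* for $(j,\pi)$ if
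$$I_j(\pi,U')\cap I_j(\pi,U'\cap U)\ne\emptyset\quad\text{for every }U'\in\mathcal U.$$
In words, the data show no effect of switching to $\pi_\beta$ outside $U$.

**Algorithm 1 (LexiSkip).** The tolerance is $\Delta=96\sqrt{\mathcal C\alpha}$, with $\mathcal C$ from Assumption 2 below.

1. *Evaluation.* For each $(j,\pi)$, choose a consistent $\hat U$ for which $I_j(\pi,\hat U)$ has least diameter. Let $\hat J_j^\pi$ be any point of this set, or $0$ if no set is consistent. Extend $\hat J$ linearly to mixtures.
2. *Safety learning.* Put $\hat\Pi_0=\Pi_0$. For $j=1,\dots,K-1$, let $\hat\Pi_j$ contain those $\pi\in\hat\Pi_{j-1}$ with
$$\sqrt{\hat J_j^\pi}\le\max\Big\{\sqrt{\bar\kappa_j},\ \inf_{\pi'\in\hat\Pi_{j-1}}\sqrt{\hat J_j^{\pi'}}\Big\}+\Delta .$$
3. *Performance maximization.* Return $\hat\pi\in\hat\Pi_{K-1}$ that maximizes $\sqrt{\hat J_K^\pi}$ to within $\Delta$.

### A. Theoretical Analysis

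**Assumption 1** (realizability). $Q_j^\pi\in\mathcal F$ for all $j$ and all stationary randomized $\pi$.

**Assumption 2** (concentrability). $d^\pi\le\mathcal C\,d^{\pi_\beta}$ for all stationary $\pi$.

These are the assumptions of [1], where we read its concentrability condition as holding for all policies with one constant. Section IV-C treats coverage of a single policy. Assumption 1 is in force throughout.

**Safety constraint violation bound.** The *decision set* of signal $j$ is
$$U_j=\{s:\ q_j^\pi(s,\cdot)\text{ is not constant for some stationary }\pi\}.$$
For $h:U\to[0,1]$, let $P_Uh(x)$ be the expected value of $h$ at the next visit to $U$ after $x$ under $\pi_\beta$, counted as zero if the episode ends first. Call $U$ *closed* if $P_Uh\in\mathcal G$ for all such $h$.

**Lemma 1.**

(a) Stationary policies that agree on $U_j$ have the same $q_j$ and $J_j$.

(b) $U_j\in\mathcal U$.

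(c) If $U\subseteq U_j$, then on state-action pairs each $P_Uh$ is a multiple of a difference of two Q-functions of signal $j$. In particular, $U$ is closed.

*Proof.* We drop the index $j$ from $q$.

(a) If $\pi,\pi'$ agree on $U_j$, then $q^\pi(s,\pi)=q^\pi(s,\pi')$ for every $s$. So $q^\pi$ solves the Bellman equation of $\pi'$, and the state values agree.

(b) For $s\in U_j$, the sum $\sum_{a,a'}(q^\pi(s,a)-q^\pi(s,a'))^2$ is a continuous rational function of $\pi$ that is not identically zero. It is thus positive on a dense open set of policies. Since $\mathcal S$ is finite, some fully supported $\pi_0$ makes it positive for all $s\in U_j$. The critic $Q_j^{\pi_0}$ then defines $U_j$.

(c) Let $g=P_Uh$, and extend $h$ by $h(s)=g(s,\pi_\beta)$ for $s\notin U$. Then $g=\gamma\mathcal Ph$. For $\eta>0$, put
$$q=q^{\pi_0}+\eta g,\qquad v=q^{\pi_0}(\cdot,\pi_0)+\eta h .$$
These satisfy $q=\nu_j/(Tu_j)+\gamma\mathcal Pv$.

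For $s\in U_j$, the value $q^{\pi_0}(s,\pi_0)$ lies strictly between the smallest and largest action values. For small $\eta$, we can therefore choose $\pi(\cdot|s)$ with $q(s,\pi)=v(s)$ at all these states. For $s\notin U_j$, the function $q^{\pi_0}(s,\cdot)$ is constant and $s\notin U$, so $\pi(\cdot|s)=\pi_\beta(\cdot|s)$ gives the same equality. Hence $q=q^\pi$ and $g=(q^\pi-q^{\pi_0})/\eta$. ∎

The number $\eta$ may be arbitrarily small. This costs nothing, because $d_{\mathcal F}$ already allows arbitrary scaling.

**Lemma 2.** With probability at least $1-\varrho$, simultaneously for all $(j,\pi,U,f,w)$,
$$|\hat\psi-\mathbb E^{\pi_\beta}\psi|\le\tfrac12\mathbb E^{\pi_\beta}\psi^2+\alpha. \tag{2}$$

*Proof.* We use [20, Thm. 6]. Suppose a class of $[0,1]$-valued functions has a sup-norm $1/n$-cover of size $\mathcal N$ on every $2n$ points, with $n\ge16$. Then, with probability at least $1-\varrho'$, all its members satisfy
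$$\mathbb E\phi-\hat{\mathbb E}\phi\le\sqrt{\frac{18V_n(\phi)\ln(10\mathcal N/\varrho')}{n}}+\frac{15\ln(10\mathcal N/\varrho')}{n-1},$$
where $V_n$ is the sample variance.

Let $\psi'=\psi\mathbf 1\{\zeta\le H\}$. On $2n$ episodes, its values involve at most $2nH$ states. Their membership in $U$ is determined by the signs of action differences of two critics. Sauer's lemma allows $(nH|\mathcal A|)^{O(d_{\mathcal F})}$ membership patterns.

Fix a pattern and $j$. We have $\psi=\tanh(\frac14\ln M)$, every factor of $M$ lies in $[3/4,5/4]$, and the denominator in (1) is at least $4/(nT)$. So $\psi'$ is Lipschitz in the values of $\pi,f,g_1,\dots,g_5$, with a constant polynomial in $n,H,|\mathcal A|$. The classes $(1\pm\psi')/2$ and $1-\psi'^2$ therefore have
$$\ln\mathcal N=O\big((d_{\mathcal F}+d_\Pi)\ln(nH|\mathcal A|)+\ln K\big).$$

Apply the cited bound to these three classes with $\varrho'=\varrho/3$, and put $a=\alpha/c_0$. Both $|\hat{\mathbb E}\psi'-\mathbb E\psi'|$ and $\hat{\mathbb E}\psi'^2-\mathbb E\psi'^2$ are at most $O\big((a\,\hat{\mathbb E}\psi'^2)^{1/2}+a\big)$. The second bound gives $\hat{\mathbb E}\psi'^2\le2\mathbb E\psi'^2+O(a)$. The first then gives $|\hat{\mathbb E}\psi'-\mathbb E\psi'|\le\frac12\mathbb E\psi'^2+O(a)$. Finally, $\psi'^2\le\psi^2$ and $|\mathbb E\psi'-\mathbb E\psi|\le\gamma^H\le1/n$. ∎

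From now on we work on the event (2). Fix $(j,\pi,U,f)$ and put $v=f(\cdot,\pi)$. Let $b(x)$ be the expectation, starting from $x$ under $\pi_\beta$, of $G_j$ times the indicator that the episode ends before its next visit to $U$. Setting $q_j^{\pi_U}(\bot)=\bar J_j^{\pi_U}$, we have
$$q_j^{\pi_U}=b+P_U\big[q_j^{\pi_U}(\cdot,\pi)\big]. \tag{3}$$
Define
$$\delta=b+P_Uv-f,\qquad \sigma=b+P_U(v^2)-f^2-2f\delta,\qquad k=\frac{\delta^2}{\sigma+|\delta|+1/(nT)}. \tag{4}$$
Let $\mathbb E_i$ denote expectation given the episode up to $x_i$. Since $G_j^2\le G_j$, under both $\pi_\beta$ and $\pi_U$,
$$\mathbb E_i[Y_i-f(x_i)]=\delta(x_i),\qquad \mathbb E_i[(Y_i-f(x_i))^2]\le\sigma(x_i). \tag{5}$$
The same computation from any starting pair gives $\sigma\ge0$, so $0\le k\le|\delta|\le1$.

For the analysis, *mark* each $x_i$ independently with probability $k(x_i)/8$. Let $p(\pi')$ be the probability that an episode of $\pi'$ contains a mark.

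**Lemma 3.**

(a) $\bar J_j^{\pi_U}\in I_j(\pi,U)$ for every tested $U$.

(b) If $U$ is closed and $f$ passes all tests, then $p(\pi_\beta)\le8\alpha$.

*Proof.* Expectations are under $\pi_\beta$. From $\sqrt M=(1+\psi)/(1-\psi)$ we get
$$M^{1/2}\ge(1+\psi)^2,\qquad M^{-1/2}\ge(1-\psi)^2.$$

(a) The candidate $f=q_j^{\pi_U}\in\mathcal G$ has $\delta=0$ by (3). For every $w$, the partial products of $M$ form a nonnegative martingale, so $\mathbb E\sqrt M\le1$. Hence $\mathbb E\psi+\frac12\mathbb E\psi^2\le0$, and (2) gives $\hat\psi\le\alpha$.

(b) In (1), take
$$(g_1,\dots,g_5)=\big(q_j^{\pi_U},\ P_U[q_j^{\pi_U}(\cdot,\pi)],\ P_Uv,\ P_U(v^2),\ f\big).$$
These lie in $\mathcal G$ because $U$ is closed. By (3), they produce the $\delta$ and $\sigma$ of (4). Thus $w\delta=k/4$ and $w^2\sigma\le k/16$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/4$, (5) gives
$$\mathbb E_i\big[(1+w(x_i)(Y_i-f(x_i)))^{-1}\big]\le1-k(x_i)/8 .$$

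Let $\Lambda=\prod_{i=0}^\ell(1-k(x_i)/8)$, so that $\mathbb E\Lambda=1-p(\pi_\beta)$. The partial products of $(M\Lambda)^{-1}$ form a nonnegative supermartingale. By Cauchy–Schwarz,
$$\mathbb E(1-\psi)^2\le\mathbb EM^{-1/2}\le\sqrt{\mathbb E(M\Lambda)^{-1}\cdot\mathbb E\Lambda}\le1-p(\pi_\beta)/2 .$$
Hence $p(\pi_\beta)/4\le\mathbb E\psi-\frac12\mathbb E\psi^2\le\hat\psi+\alpha\le2\alpha$. ∎

The next step changes the policy without losing a factor of $T$. It uses the classical last-exit decomposition of Markov chains.

**Lemma 4.** Under Assumption 2, $p(\pi')\le\mathcal C\,p(\pi_\beta)$ for every policy $\pi'$.

*Proof.* First ignore the mark at $\bot$. Let $h(x)$ be the probability that a $\pi_\beta$-episode started at $x$ has its first step marked and no other. Let $\pi''$ follow $\pi'$ up to and including the first marked step, and $\pi_\beta$ afterwards. Then $p(\pi'')=p(\pi')$.

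Every marked episode has exactly one last mark. Under both $\pi''$ and $\pi_\beta$, a visit to $x$ is the last mark with conditional probability $h(x)$. Since $d^{\pi''}$ is also the occupancy of a stationary policy,
$$p(\pi')=T\langle d^{\pi''},h\rangle\le\mathcal CT\langle d^{\pi_\beta},h\rangle=\mathcal C\,p(\pi_\beta).$$
Restoring $\bot$ replaces each $p$ by $a+(1-a)p$, where $a=k(\bot)/8$. This preserves the inequality because $\mathcal C\ge1$. ∎

**Lemma 5.** Run $\pi_U$ and write $J=\bar J_j^{\pi_U}$. Let $\iota\le\ell+1$ be a possibly randomized stopping index, where the decision to stop at $i$ uses only the episode up to $x_i$. Put $B=\mathbb E\sum_{i<\iota}k(x_i)$ and $\omega=\Pr(\iota\le\ell)$. Then
$$|f(\bot)-J|\le\sqrt{BJ}+4B+2\omega+1/n .$$

*Proof.* Let $Z_i=f(x_i)$ and $\Phi_i=f(x_i)^2$ for $i\le\ell$, and let $Z_{\ell+1}=\Phi_{\ell+1}=G_j$. By (4), with Jensen's inequality over the next action,
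$$\mathbb E_i[Z_{i+1}-Z_i]=\delta(x_i),\qquad \mathbb E_i[\Phi_{i+1}-\Phi_i]\ge\sigma(x_i)-2|\delta(x_i)|.$$
We may sum these up to $\iota$, because the increments are bounded and $\mathbb E\iota\le T+1$. With $D=\mathbb E\sum_{i<\iota}|\delta(x_i)|$, this gives
$$|f(\bot)-J|\le D+\omega,\qquad \mathbb E\sum_{i<\iota}\sigma(x_i)\le\mathbb E\Phi_\iota+2D\le J+\omega+2D .$$
Cauchy–Schwarz and the definition of $k$ now yield $D^2\le B(J+\omega+3D+2/n)$. Therefore
$$D\le3B+\sqrt{BJ}+\sqrt{B(\omega+2/n)}\le\sqrt{BJ}+4B+\omega+1/n.\qquad∎$$

**Lemma 6** (uniform evaluation). Under Assumptions 1 and 2, on the event (2),
$$\Big|\sqrt{\hat J_j^\pi}-\sqrt{\bar J_j^\pi}\Big|\le\Delta\quad\text{for every signal $j$ and every mixture $\pi$.}$$

*Proof.* *Closed sets.* Let $\pi$ be an actor, let $U$ be closed, and let $f$ pass all tests. Put $z=f(\bot)$ and $J=\bar J_j^{\pi_U}$. In Lemma 5, stop at the first mark, or at $\ell+1$ if there is none. Lemmas 3 and 4 give $\omega=p(\pi_U)\le8\mathcal C\alpha$. Moreover,
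$$B\le\mathbb E\sum_{i\le\min(\iota,\ell)}k(x_i)=8\omega\le\eta:=64\,\mathcal C\alpha .$$
Hence $|z-J|\le\sqrt{\eta J}+6\eta$.

Let $y=|\sqrt z-\sqrt J|$, and suppose $y>0$. Dividing by $\sqrt z+\sqrt J\ge\max\{y,\sqrt J\}$ gives $y\le\sqrt\eta+6\eta/y$, so $y\le3\sqrt\eta=\Delta/4$. Thus, for closed $U$, every point of $I_j(\pi,U)$ is within $\Delta/4$ of $\bar J_j^{\pi_U}$.

*The selected set.* For every $U'$, the policies $\pi_{U'}$ and $\pi_{U'\cap U_j}$ have the same return by Lemma 1(a). By Lemma 3(a), $U_j$ is therefore consistent. It is closed and belongs to $\mathcal U$, so the selected $I_j(\pi,\hat U)$ has diameter at most $\Delta/2$. It follows that $\hat J_j^\pi$ is within $\Delta/2$ of
$$\bar J_j^{\pi_{\hat U}}=\bar J_j^{\pi_{\hat U\cap U_j}}.$$

Consistency of $\hat U$, with $U'=U_j$, gives a common point of $I_j(\pi,U_j)$ and $I_j(\pi,U_j\cap\hat U)$. Both $U_j$ and $U_j\cap\hat U$ are closed by Lemma 1(c). So the displayed return is within $\Delta/2$ of $\bar J_j^{\pi_{U_j}}=\bar J_j^\pi$. This proves the claim for actors.

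For a mixture, apply the triangle inequality in $L^2$ of the mixing distribution. ∎

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\varrho$, every level $j<K$ with $\Pi_j\neq\emptyset$ satisfies
$$\bar J_j^{\hat\pi}\le\bar\kappa_j+6\Delta\sqrt{\bar\kappa_j}+9\Delta^2 .$$

*Proof.* By Lemma 6, any policy in $\Pi_j$ survives phases $1,\dots,j$. The infimum in phase $j$ is thus at most $\sqrt{\bar\kappa_j}+\Delta$. Every survivor has $\sqrt{\hat J_j}\le\sqrt{\bar\kappa_j}+2\Delta$, and hence $\sqrt{\bar J_j}\le\sqrt{\bar\kappa_j}+3\Delta$. Squaring gives the claim. ∎

The guarantee respects the hierarchy: an infeasible low-priority budget does not affect the levels above it.

**Performance suboptimality bound.**

**Theorem 2.** On the same event, if $\Pi_{K-1}\ne\emptyset$, then $\bar J^*-\bar J_K^{\hat\pi}\le6\Delta\sqrt{\bar J^*}$.

*Proof.* We have $\Pi_{K-1}\subseteq\hat\Pi_{K-1}$. Step 3 and two uses of Lemma 6 give $\sqrt{\bar J^*}-\sqrt{\bar J_K^{\hat\pi}}\le3\Delta$. If the left side is positive, multiply by $\sqrt{\bar J^*}+\sqrt{\bar J_K^{\hat\pi}}\le2\sqrt{\bar J^*}$. Otherwise the claim is trivial. ∎

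**Sample complexity bound.** Let $\mathcal F_K$ be the class of linear combinations of $K$ critics. The next lemma removes any need to assume that the optimal policy is representable.

**Lemma 7.** Mixtures of greedy policies of $\mathcal F_K$ attain the return vector $(J_1^\pi,\dots,J_K^\pi)$ of every policy $\pi$.

*Proof.* The return vectors form a polytope. Each vertex is the unique maximizer of some $\sum_j\lambda_jJ_j$. Let $\pi_\lambda$ be optimal from every state for the signal $\sum_j\lambda_j\nu_j$. The optimal Q-function $\sum_j\lambda_jQ_j^{\pi_\lambda}$ lies in $\mathcal F_K$. Its greedy policy is optimal, and so attains the vertex. ∎

**Theorem 3** (main result). Let Assumptions 1 and 2 hold for ReLU critics with $d_\theta$ parameters and depth $L$. Consider one cost with a feasible budget $\kappa$, and let $J^*$ be the best return among all feasible policies. For $0<\epsilon\le c_mT$,
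$$N=\tilde O\!\left(\frac{\mathcal C\,d_\theta L\,T^2}{\epsilon^2}\max\{c_m(\kappa+\epsilon),\ r_mJ^*\}\right)$$
transitions suffice for LexiSkip to return, with probability at least $1-\varrho$, a policy with cost at most $\kappa+\epsilon$ and return at least $J^*-\epsilon$. The hidden factor is polylogarithmic in the displayed parameters, $|\mathcal A|$ and $1/\varrho$.

*Proof.* Let $\Pi$ be the greedy policies of $\mathcal F_2$, and let $\Pi_0$ contain all their mixtures. Then $d_{\mathcal F}+d_\Pi=O(d_\theta L\log d_\theta)$. By Lemma 7, $\Pi_0$ contains an optimal feasible policy.

Put $\bar\epsilon=\epsilon/(Tc_m)$. Theorem 1 gives the cost bound once $\Delta^2\le\bar\epsilon^2/(81(\bar\kappa+\bar\epsilon))$. Theorem 2 gives the reward bound once $36\Delta^2\bar J^*\le(\epsilon/(Tr_m))^2$. Both conditions hold if
$$\Delta^{-2}\ge\frac{81T}{\epsilon^2}\max\{c_m(\kappa+\epsilon),\ r_mJ^*\}.$$
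Substitute $\Delta^2=96^2\mathcal C\alpha$, solve for $n$, and use $N=n\lceil T\ln n\rceil$. ∎

We may assume $\kappa\le c_mT$, and always $J^*\le r_mT$. So Theorem 3 improves the bound of [1] by at least a factor of $T$, up to logarithms. For $\kappa\le\epsilon$, the safety term is $\tilde O(\mathcal Cd_\theta LT^2c_m/\epsilon)$. Both terms are optimal.

**Theorem 4.** There are absolute constants $c,c'>0$ for which the following holds. Let $W>cL>c^2$, $\gamma\ge1/2$, $\mathcal C\ge6$ and $c_m=r_m=1$. There is a ReLU class with $O(W)$ parameters and depth $L+O(1)$ such that any learner succeeding with probability $3/4$ on all feasible instances satisfying Assumptions 1 and 2 needs:

(a) $N\ge c'\mathcal CWLT^2(\kappa+\epsilon)/\epsilon^2$ to achieve cost at most $\kappa+\epsilon$, for $0\le\kappa\le T/60$ and $0<\epsilon\le T/60$;

(b) $N\ge c'\mathcal CWLT^2J^*/\epsilon^2$ to achieve return at least $J^*-\epsilon$, for $0<16\epsilon\le J^*\le T/6$.

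This holds for trajectories of any prescribed length.

*Proof.* By [18, Thm. 3], for $W>cL>c^2$ some ReLU network with at most $W$ parameters and $L$ layers shatters $m=\Omega(WL)$ points. Use these points as states, called contexts, with $d_0$ uniform on them. Add two absorbing states, one with cost $1$ and one with cost $0$. All other signals are zero. The actions are $\{-1,0,1\}$.

(a) Put $\lambda=\gamma/(1+\gamma)\ge1/3$, $p_0=\kappa/(\lambda T)$ and $\xi=8\epsilon/(\lambda T)$. Then $p_0+\xi\le1/2$.

Fix $\theta\in\{\pm1\}^m$. From context $s$ and action $a$, the process moves to a fresh uniform context with probability $\gamma$. Otherwise it is absorbed, in the costly state with conditional probability $p_0+\xi\mathbf 1\{a\ne\theta_s\}$. The behavior policy plays each of $\pm1$ with probability $1/\mathcal C$ at contexts, and is uniform at absorbing states.

Context occupancies do not depend on the policy. The occupancy of each absorbing state is at most twice its value under $\pi_\beta$. Hence Assumption 2 holds.

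On contexts, every $Q^\pi$ equals a constant plus $\gamma\xi\mathbf 1\{a\ne\theta_s\}$. On absorbing states it equals $T$ or $0$. Scaling and clipping the shattering network produces $\theta_s$, and $\mathbf 1\{a=\theta_s\}=(1-|a-\theta_s|)_+$. Supply the state type and the action as extra inputs, coding the action as $3$ at absorbing states. Assumption 1 then holds with $O(W)$ parameters and $O(1)$ extra layers.

Any policy has cost
$$\lambda T(p_0+\xi e)=\kappa+8\epsilon e,\qquad e=\frac1m\sum_s\bar\pi(a\ne\theta_s\mid s).$$
Here $\bar\pi$ is its occupancy-averaged action law at contexts, which does not depend on $\theta$. Success requires $e\le1/8$, so a successful learner has $\mathbb Ee\le11/32$.

Flipping $\theta_s$ changes only the transitions from $(s,\pm1)$. Each logged step is of this form with probability at most $2/(m\mathcal C)$. There, the two transition laws have total variation distance $\xi/T$ and KL divergence at most $2\xi^2/(Tp_0)$. By coupling, and by the chain rule with Pinsker's inequality, the two data laws are within total variation
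$$\min\left\{\frac{2N\xi}{m\mathcal CT},\ \sqrt{\frac{2N\xi^2}{m\mathcal CTp_0}}\right\}.$$
If this is at most $1/4$, averaging over $\theta$ as in Assouad's lemma gives $\mathbb Ee\ge3/8$, a contradiction. So $N=\Omega(m\mathcal CT\max\{1/\xi,p_0/\xi^2\})$, which is (a).

(b) Turn the cost into a reward, replace $\mathbf 1\{a\ne\theta_s\}$ by $\mathbf 1\{a=\theta_s\}$, and set $p_0+\xi=J^*/(\lambda T)\le1/2$. Then $p_0\ge\xi$, so the occupancy bounds still hold. The suboptimality is $8\epsilon e$, and the same argument applies. ∎

### B. Generalization to Multiple Costs

Theorems 1 and 2 already cover any number of levels, and each level may have its own accuracy.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose the critics, and the networks defining the greedy or softmax actors, have $d_\theta$ parameters and depth $L$. If $\Pi_{K-1}\neq\emptyset$ and $0<\epsilon_j\le u_jT$, then
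$$N=\tilde O\!\left(\mathcal C\,(d_\theta L+\log K)\,T^2\max\Big\{\max_{j<K}\frac{c_m(\kappa_j+\epsilon_j)}{\epsilon_j^2},\ \frac{r_mJ^*}{\epsilon_K^2}\Big\}\right)$$
transitions suffice for $J_j^{\hat\pi}\le\kappa_j+\epsilon_j$ for all $j<K$ and $J_K^{\hat\pi}\ge J^*-\epsilon_K$, with probability at least $1-\varrho$. The same holds against all policies with $Kd_\theta L$ in place of $d_\theta L+\log K$.

*Proof.* Repeat the proof of Theorem 3 with one condition on $\Delta$ for each level. The number of levels enters $\alpha$ only through $\ln K$. For the last claim, use Lemma 7. The greedy policies of $\mathcal F_K$ have $d_\Pi=O(Kd_\theta L\log(Kd_\theta))$. ∎

### C. Generalization to Partial Coverage

Suppose the deployed policy may hand control to the logging controller, so that $\pi_U$ can be executed. The learner still does not know the probabilities of $\pi_\beta$.

Build $\mathcal G,\mathcal U,\mathcal W$ and $\alpha$ from $\mathcal F_K$ instead of $\mathcal F$, and put
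$$R(y)=9\sqrt{\mathcal C^*\alpha y}+433\,\mathcal C^*T\alpha .$$
Consider the pairs $(\pi,U)\in\Pi\times\mathcal U$ with $\sup I_j(\pi,U)\le\bar\kappa_j+R(\bar\kappa_j)$ for all $j<K$. Choose one that maximizes $\inf I_K(\pi,U)$ to within $\alpha$, and deploy $\hat\pi=\pi_U$.

**Theorem 5.** Let Assumption 1 hold. Suppose $\pi^*\in\Pi$ meets all budgets and $d^{\pi^*}\le\mathcal C^*d^{\pi_\beta}$. With probability at least $1-\varrho$,
$$\bar J_j^{\hat\pi}\le\bar\kappa_j+R(\bar\kappa_j)\quad(j<K),\qquad \bar J_K^{\hat\pi}\ge\bar J_K^{\pi^*}-R(\bar J_K^{\pi^*})-\alpha .$$

*Proof.* Let $U=\bigcup_jU_j$. By Lemma 3(a), it suffices to show that $U\in\mathcal U$ and that $|z-\bar J_j^{\pi^*}|\le R(\bar J_j^{\pi^*})$ for all $j$ and all $z\in I_j(\pi^*,U)$.

A generic convex combination of the signals has decision set $U$, since each $s\in U$ rules out only a proper linear subspace of coefficients. The Q-functions of this combination lie in $\mathcal F_K$. By Lemma 1, $U$ belongs to $\mathcal U$ and is closed, and each $P_Uh$ is constant in the action outside $U$. Lemma 1(a) also gives $\bar J_j^{\pi_U^*}=\bar J_j^{\pi^*}$ for all $j$.

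For a signal $\phi$ supported on $U\times\mathcal A$, the Q-function of $\pi^*_U$ satisfies $Q=\phi+P_U[Q(\cdot,\pi^*)]$. It is constant in the action outside $U$, so it is also the Q-function of $\pi^*$, with the same return. Thus $\pi_U^*$ and $\pi^*$ have equal occupancies on $U\times\mathcal A$.

Take $f$ passing all tests. Let $k'=\min\{k,1/T\}$ on $U\times\mathcal A$, and $k'(\bot)=k(\bot)$. Under $\pi_\beta$, mark with probabilities $k'/8$. By Lemma 3(b), a mark occurs with probability at most $8\alpha$. After the first mark, the expected number of further marks is at most $1/8$. So $\mathbb E\sum_ik'(x_i)$ is at most $72\alpha$ under $\pi_\beta$, and at most $72\mathcal C^*\alpha$ under $\pi_U^*$.

Apply Lemma 5, stopping at the first $i\ge1$ with $k(x_i)>1/T$. Then $B\le72\mathcal C^*\alpha$ and $\omega\le72\mathcal C^*T\alpha$, which gives the required bound. ∎

For ReLU critics and actors, this yields the bound of Corollary 1 with coverage $\mathcal C^*$ and dimension $Kd_\theta L$, plus a term $\tilde O(\mathcal C^*Kd_\theta LT^3\max_ju_j/\epsilon_j)$.

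**Limitations.** The results are statistical. We give no efficient implementation of LexiSkip and no guarantee for the implicit Q-learning updates of [1]. The proofs use whole trajectories from one stationary policy, and Lemma 1 uses exact realizability. We do not know whether the factor $K$ is necessary against all policies, or whether Theorem 5 holds without deferral.

## V. Conclusions

With trajectory data, value realizability and concentrability determine the sample complexity of single-cost offline safe RL up to logarithms. Meeting a budget $\kappa$ within $\epsilon$ takes $\tilde\Theta(\mathcal Cd_\theta LT^2(\kappa+\epsilon)/\epsilon^2)$ transitions for costs in $[0,1]$. For a fixed actor class, a whole hierarchy costs only logarithmically more than its most demanding level.
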